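# Quantile Regression Adapters for Rare Informative Samples via Mode Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantile regression adapter corrects a pretrained linear model in $s$ of its $d$ coordinates. We ask how many target samples it needs when only a fraction $\alpha$ of them is informative, and how many the pretrained model can save. The answer is governed by the number $K$ of modes of the noise. Let $M$ measure how many samples the pretrained model confuses with each informative one. We give an adapter that succeeds with

$$
n\asymp\frac{s\log(ed/s)}{\alpha}\,\min\Big\{M,\ \alpha^{-\frac1{4K-1}}\Big\}^{4K-3}
$$

samples, for sub-Gaussian covariates and an unknown noise law. For every fixed $K$, we prove a statistical query lower bound that matches up to logarithmic factors. Without an accurate pretrained model, the exponent of $1/\alpha$ is therefore $2-2/(4K-1)$, that is, $4/3,\ 12/7,\ 20/11,\ldots$ Previous work identified the first term and the limit of this sequence. The proof rests on a sharp inequality for how well a law with $K$ modes can hide an atom, with extremal order attained by Gauss–Lobatto quadrature.

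## 1 Introduction

Adapter tuning freezes a pretrained model and learns a small correction from target data. *A Provable Quantile Regression Adapter via Transfer Learning* (Anonymous, n.d.) develops this strategy for the quantile loss, and measures transferability by the sparsity of the correction.

That paper closes with an experiment in which only 10% of the target responses follow the target model, while the rest are noise. Its theorem does not say how the required sample size depends on this percentage. The experiment also suggests a use of pretraining that sparsity does not capture. An accurate pretrained model already rejects most uninformative samples, because their residuals are large. This leads to our question:

*When informative samples are rare, how many samples does an efficient adapter need, and how much does an accurate pretrained model save?*

Our contributions are as follows.

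- **An adapter.** It uses the smoothed quantile score and its first $2K$ derivatives, and attains the sample size in the abstract. It needs no knowledge of $\alpha$, $M$ or the noise law beyond a bound on $K$ (Theorem 3.5).
- **A matching lower bound.** Both exponents, $4K-3$ and $2-2/(4K-1)$, are optimal for efficient statistical query algorithms, for every $K$ (Theorem 3.6).
- **A separation.** The original adapter needs order $s/\alpha^2$ samples for exact recovery, at any quantile level, with any convex penalty, and however small the correction is (Proposition 3.7).

### 1.1 Related Work

**Transfer learning.** Sparse corrections to a source model are studied by Bastani (2021) and Li et al. (2022), and transfer in quantile regression by Bai et al. (2024). Jones-McCormick et al. (2025) and Declèves et al. (2026) prove benefits of pretrained initialization for particular gradient methods. Our concern is the dependence on $\alpha$.

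**Regression with few inliers.** The penalized Huber estimator succeeds with $n\gtrsim s\log d/\alpha^2$ (d'Orsi et al., 2021). For unrestricted noise, Diakonikolas et al. (2025) prove a statistical query (SQ) lower bound of $\widetilde\Omega(\sqrt d/\alpha^2)$.

The closest work is Compton & Schramm (2026). For dense regression with symmetric unimodal noise, their multiscale descent succeeds with $\widetilde O(d/\alpha^{4/3})$ samples. They also give an SQ lower bound at this threshold and a barrier for convex M-estimators. The exponent $4/3$ is thus theirs. To our knowledge, the exponents for all $K\ge2$ are new, as is the dependence on $M$. For $K=1$ and i.i.d. noise, our threshold allows sparsity and asymmetry and has no polylogarithmic overhead. For noisy inliers they obtain a smaller error, under a stronger inlier assumption than ours.

**Techniques.** Smoothed quantile losses are studied by Fernandes et al. (2021) and He et al. (2023). Our main inequality can be read as a least-informative-distribution problem (Huber, 1964) for a smoothed Fisher information (Gupta et al., 2022). Its proof uses the classical device of interpolating at sign changes (Karlin & Studden, 1966). Hard thresholding to a relaxed sparsity follows Jain et al. (2014). The lower bound uses the SQ model of Feldman et al. (2017), moment matching by quadrature as in Diakonikolas et al. (2017), and the Hermite expansion used by Damian et al. (2024).

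### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, $x'v$ for the inner product, and $P_n$ for the sample average. The vector $v_{\mathbb S}$ agrees with $v$ on $\mathbb S$ and vanishes elsewhere. The operator $\mathcal T_k$ keeps the $k$ entries of largest magnitude. The norm $\|\chi\|_{C^N}$ is the largest supremum norm of the derivatives of orders $0,\ldots,N$. Constants $c,C>0$ may change between lines and depend only on $K$ and the design constants $\kappa,L$.

## 2 Algorithm Development

### 2.1 Problem Setting

We observe $n$ i.i.d. target samples from

$$y=x'\theta^\star+\epsilon ,\qquad x\in\mathbb R^d.$$

The source parameter is $\theta_{\rm s}^\star$. The pretrained estimate $\widehat\theta_{\rm s}$ is independent of the target data and is treated as fixed. Put

$$\delta^\star=\theta^\star-\theta^\star_{\rm s},\qquad \nu=\widehat\theta_{\rm s}-\theta^\star_{\rm s}.$$

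With the quantile loss $\rho_\tau(u)=u(\tau-\mathbf 1\{u<0\})$ and a penalty $g$, the original adapter minimizes

$$
P_n\,\rho_\tau\big(y-x'(\widehat\theta_{\rm s}+\delta)\big)+g(\delta).\tag{1}
$$

One might try to select the informative samples by raising $\tau$. However, $\rho_\tau(u)=|u|/2+(\tau-\frac12)u$. With centered covariates and no intercept, $\tau$ changes the population objective only by a constant. We will instead change the shape of the score.

### 2.2 A Higher-Order Quantile Adapter

Let $\Lambda(u)=1/(1+e^{-u})$. The function $\Lambda_0=\tau-1+\Lambda$ is a smoothed derivative of $\rho_\tau$, for any fixed $\tau\in(0,1)$. Write $\Lambda_j$ for the $j$th derivative of $\Lambda_0$.

The inputs are $s$, $K$, the design constants, a bound $R\ge\|\delta^\star\|$, a number of rounds $T\ge1$, and a confidence parameter $u_0>0$. For a small constant $\zeta=\zeta(K,\kappa,L)$, set

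$$
V=s\log(ed/s)+\log T+u_0,\qquad \omega=\sqrt{V/n},\qquad k=s+\lceil64s/\kappa^2\rceil,
$$

$$
R_t=(1-\kappa/2)^tR,\qquad h_t=R_t/\zeta .
$$

Start at $\delta_0=0$. For $t=0,\ldots,T-1$, do the following.

1. With residuals $e=y-x'(\widehat\theta_{\rm s}+\delta_t)$, compute for $0\le j\le2K$
$$\widehat G_j=P_n\big[x\,\Lambda_j(e/h_t)\big],\qquad \widehat a_j=P_n\,\Lambda_{j+1}(e/h_t).$$
2. If $\widehat a_0\ge\omega/\zeta^2$, choose $j=0$. Otherwise choose $j\in\{1,\ldots,2K\}$ maximizing $|\widehat a_j|$.
3. Propose $\delta^+=\mathcal T_k(\delta_t+h_t\widehat G_j/\widehat a_j)$. Set $\delta_{t+1}=\delta^+$ if the proposal is defined and $\|\delta^+-\delta_t\|\le2R_t$. Otherwise set $\delta_{t+1}=\delta_t$.

Return $\widehat\theta=\widehat\theta_{\rm s}+\delta_T$. All rounds use the same data, and the total cost is $O(ndT)$ operations for fixed $K$.

The choice $j=0$ is an ordinary smoothed quantile regression step. It is reliable while many residuals lie within one bandwidth of zero. When few do, the adapter switches to a derivative of the score. Derivatives decay away from zero, so distant residuals no longer add variance. The difficulty is to show that some derivative still carries a signal.

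## 3 Theoretical Analysis: Sample Complexity and the Number of Modes

**Assumption 3.1 (Covariates).** *Possibly on an enlarged probability space, $x=\bar x+\xi$, where:*

- *$\bar x$ is independent of $\epsilon$ and has mean zero and covariance $\Sigma$, with $\kappa I\preceq\Sigma\preceq I$. Moreover, $\|\bar x'v\|_{\psi_2}\le L\|v\|$ for all $v$.*
- *$\|\xi'v\|_{\psi_2}\le L\sqrt{s/n}\,\|v\|$ for every $s$-sparse $v$ and for $v=\nu$.*

The main case is $\xi=0$, in which noise and covariates are independent. We allow $\xi\ne0$ to cover the motivating experiment (Section 4).

**Definition 3.2 (Number of Modes).** *A law on $\mathbb R$ has at most $K$ modes if it is a weak limit of laws with $C^1$ densities whose derivatives change sign at most $2K-1$ times.*

Atoms are allowed and count as modes. No symmetry, smoothness or moments are required.

**Assumption 3.3 (Informative Samples).** *The law of $\epsilon$ has at most $K$ modes, and $\mathrm P(|\epsilon|\le\sigma)\ge\alpha$ for some $\sigma\ge0$ and $\alpha\in(0,1]$.*

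**Assumption 3.4 (Transferability).** *The correction $\delta^\star$ is $s$-sparse with $\|\delta^\star\|\le R$, where $R>0$. For some $M\ge1$,*

$$\sup_{a\in\mathbb R}\mathrm P(|\epsilon-a|\le R)\le M\alpha .$$

The source model resolves residuals to a precision of about $R$. A window of that width holds at most $M$ samples for each informative sample, so we call $M$ the *confusion ratio*. The choice $M=1/\alpha$ is always valid. Define

$$M_K=\min\{M,\ \alpha^{-1/(4K-1)}\}.$$

**Theorem 3.5 (Guarantee for the Higher-Order Adapter).** *There are constants $\zeta,C_1,C$ with the following property. Under Assumptions 3.1, 3.3 and 3.4, suppose that*

$$
n\ge C_1\,\frac V\alpha\,M_K^{4K-3}.\tag{2}
$$

*Then, with probability at least $1-e^{-u_0}$,*

$$
\|\widehat\theta-\theta^\star\|\le(1-\kappa/2)^TR+C\|\nu\|+C\sigma\min\Big\{M,\ 1+\frac1\alpha\sqrt{\frac Vn}\Big\}.
$$

When $\sigma=0$ and $\nu=0$, the error decays geometrically in $T$, while the sample size depends only on $\log T$. When $n\le V/\alpha^2$, the last term is $O(\sigma\alpha^{-1}\sqrt{V/n})$. This extends the rate of d'Orsi et al. (2021) below their sample threshold.

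The exponents arise as follows. Take $\sigma=0$, and let $F$ be the noise mass within about one bandwidth of zero. The ordinary score has signal $F$ and constant variance, so it needs $V/F^2$ samples. Each derivative has variance $O(F)$. Lemma A.2 shows that one of the first $2K$ derivatives has signal at least

$$
c\,\alpha\,(\alpha/F)^{2K-2},\tag{3}
$$

so it needs $(V/\alpha)(F/\alpha)^{4K-3}$ samples. The two costs meet at $F/\alpha=\alpha^{-1/(4K-1)}$. An accurate pretrained model lets the adapter start below this bottleneck, at $F\lesssim M\alpha$.

We next show that the bottleneck is unavoidable for SQ algorithms. Such an algorithm submits functions $f(x,y)\in[0,1]$. Writing $p=\mathbb Ef$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.

**Theorem 3.6 (Matching Lower Bound).** *Fix $K\ge1$. Let $d\ge s\ge C$, $R>0$ and $M_K\ge2K$. There is a noise law satisfying Assumptions 3.3 and 3.4, with $\sigma=0$, for which the following holds. Let $x\sim\mathcal N(0,I_d)$ be independent of $\epsilon$, let $\nu=0$, and let $\delta^\star$ be uniform on the sphere of radius $R$ in $s$ known coordinates. Suppose that $2\le q\le e^{cs}$ and*

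$$
n\le\frac{c\,s}{\alpha\log q}\,M_K^{4K-3}.
$$

*Then there is a $\mathrm{VSTAT}(n)$ oracle under which every algorithm making at most $q$ queries has $\|\widehat\theta-\theta^\star\|>R/2$ with probability at least $0.9$. This holds even if the algorithm knows the noise law.*

Our adapter can be run with $O(dT)$ queries and $V=s\log n$ (see the end of Appendix A). The two theorems therefore determine the sample complexity of efficient SQ algorithms, up to logarithms.

| Modes | Accurate pretraining: $M\le\alpha^{-1/(4K-1)}$ | Otherwise |
|---|---|---|
| $1$ | $sM/\alpha$ | $s/\alpha^{4/3}$ |
| $2$ | $sM^5/\alpha$ | $s/\alpha^{12/7}$ |
| $3$ | $sM^9/\alpha$ | $s/\alpha^{20/11}$ |
| $K$ | $sM^{4K-3}/\alpha$ | $s/\alpha^{2-2/(4K-1)}$ |

The benefit of a small $M$ is computational. In the setting of Theorem 3.6, exhaustive search succeeds with $O(s/\alpha)$ samples for every $M$. Indeed, a Gaussian matrix with $2s+1$ rows and at most $2s$ columns is almost surely injective, and its range misses any fixed nonzero vector. Hence no $s$-sparse $\delta\ne\delta^\star$ fits $2s+1$ samples exactly.

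The original adapter does not obtain this benefit. The next statement is a penalized counterpart of the convex barrier of Compton & Schramm (2026).

**Proposition 3.7 (Limit of the Convex Adapter).** *Let $x\sim\mathcal N(0,I_d)$ and $\nu=0$. Independently of $x$, let $\epsilon$ be zero with probability $\alpha\le1/2$ and standard normal otherwise. Fix $\tau$, a convex $g:\mathbb R^d\to\mathbb R$, and a set $\mathbb S$ of $s$ coordinates. For Lebesgue-almost every $\delta^\star\in\mathbb R^{\mathbb S}$,*

$$
\mathrm P\big(\delta^\star\text{ minimizes (1)}\big)\le8\alpha\sqrt{n/s}+e^{-n/32}+e^{-s/16}.
$$

## 4 Examples

Both examples are analytical and take $\nu=0$.

**Does the theorem cover the motivating experiment?** Its design is $y=B\,x'\theta^\star+Z_1$, with independent $B\sim\mathrm{Bernoulli}(p)$, $x\sim\mathcal N(0,I_d)$ and $Z_1\sim\mathcal N(0,1)$. The source parameter is the all-ones vector, and $\delta^\star$ has $s$ entries equal to $0.9$. We consider this design in the regime $d\ge n$.

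The noise $\epsilon=Z_1-(1-B)x'\theta^\star$ is a mixture of two centered Gaussians. We may take

$$K=1,\quad\sigma=1,\quad\alpha=p/2,\quad R=0.9\sqrt s,\quad M=2+2\sqrt{s/d}/p .$$

The noise depends on $x$ only along $\bar\theta=\theta^\star/\|\theta^\star\|$. Put $\xi=\bar\theta(\bar\theta'x-Z_2)$, where $Z_2$ is another independent standard normal. Then $x-\xi$ is standard Gaussian and independent of $\epsilon$. Also $|\bar\theta'v|\le1.9\sqrt{s/d}\,\|v\|$ for $s$-sparse $v$, so Assumption 3.1 holds. If $d\ge s/p^2$, order $V/p$ samples therefore reduce the error from $0.9\sqrt s$ to $O(1)$.

**How large is the gain over the convex adapter?** In the model of Proposition 3.7, we have $K=1$ and $M=1+R/\alpha$. Condition (2) reads

$$n\gtrsim V\min\{\alpha^{-1}+R\alpha^{-2},\ \alpha^{-4/3}\},$$

whereas (1) needs order $s\alpha^{-2}$ samples for every $R$.

Our output can be rounded to the exact answer. Suppose its error is below both $\min_{l\in\mathbb S}|\delta_l^\star|$ and $\min_{\epsilon_i\ne0}|\epsilon_i|/(2\max_i\|x_i\|)$. Then the support of $\delta_T$ contains $\mathbb S$, and the noiseless samples have the smallest absolute residuals. Interpolating $k$ of these samples on that support returns $\delta^\star$.

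## 5 Conclusion

When informative samples are rare, the number of modes of the noise determines both the cost of efficient adaptation and the value of an accurate pretrained model. Each additional mode costs four more powers of the confusion ratio.

The lower bound applies to SQ algorithms, and logarithmic factors separate it from the upper bound. We have not tracked how the constants grow with $K$. Noise that depends strongly on the covariates remains open.

## References

Anonymous. A provable quantile regression adapter via transfer learning. Manuscript under review, n.d.

R. Bai, Y. Zhang, H. Yang, and Z. Zhu. Transfer learning for high-dimensional quantile regression with distribution shift. arXiv:2411.19933, 2024.

H. Bastani. Predicting with proxies: Transfer learning in high dimension. *Management Science*, 2021.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

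S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

A. Declèves, E. Boursier, and N. Flammarion. Statistical benefits of fine-tuning from pretrained initialization in diagonal linear networks. arXiv:2609.34756, 2026.

I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty, and A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665, 2025.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer, and S. Tiegel. Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966, 2021.

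V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 2017.

M. Fernandes, E. Guerre, and E. Horta. Smoothing quantile regressions. *Journal of Business & Economic Statistics*, 2021.

S. Gupta, J. C. H. Lee, E. Price, and P. Valiant. Finite-sample maximum likelihood estimation of location. *NeurIPS*, 2022.

X. He, X. Pan, K. M. Tan, and W.-X. Zhou. Smoothed quantile regression with large-scale inference. *Journal of Econometrics*, 2023.

P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 1964.

P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

T. Jones-McCormick, A. Jagannath, and S. Sen. Provable benefits of unsupervised pre-training and transfer learning via single-index models. *ICML*, 2025.

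S. Karlin and W. J. Studden. *Tchebycheff Systems*. Interscience, 1966.

S. Li, T. T. Cai, and H. Li. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *JRSS B*, 2022.

## A Proof of Theorem 3.5

Subsection A.1 fixes the notation for one bandwidth. Subsection A.2 proves the signal bound (3) and a uniform deviation bound. Subsection A.3 combines them into a contraction.

### A.1 The Problem at a Fixed Bandwidth

Write $w=\Lambda_1=\Lambda(1-\Lambda)$. Then $w(u)\le e^{-|u|}$ and $w(u+t)\le e^{|t|}w(u)$. For $j\ge1$,

$$\Lambda_j=w\,Q_{j-1}(\Lambda),\qquad Q_0=1,\qquad Q_j(p)=\frac{d}{dp}\big[p(1-p)Q_{j-1}(p)\big].$$

The polynomial $Q_j$ has degree exactly $j$.

Fix $h\ge\max\{\sigma,\|\nu\|\}$ with $h>0$, and put

$$
z=\epsilon/h,\qquad a_j=\mathbb E\Lambda_{j+1}(z),\qquad F=a_0,\qquad\eta=\max_{1\le j\le2K}|a_j| .
$$

We have $F\ge w(1)\alpha\ge\alpha/6$ and $\eta\le CF$. Taking $C_1\ge1$, condition (2) gives $\omega^2\le\alpha/C_1\le1$.

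Let $\mathbb B$ be the set of $2k$-sparse vectors of norm at most one, and let $\mathbb B_h=\mathbb B-\nu/h$. At a correction $\delta$, the scaled residual is

$$z+x'b,\qquad b=(\delta^\star-\delta-\nu)/h .$$

### A.2 Technical Lemmas

The first lemma says that, for a law with $K$ modes, the $2K$ numbers $a_1,\ldots,a_{2K}$ control every smooth localized test.

**Lemma A.1 (Finitely Many Scores Suffice).** *For smooth $\chi:[0,1]\to\mathbb R$, define $\mathcal L(\chi)=\mathbb E\big[(w\cdot\chi\circ\Lambda)'(z)\big]$. Then*

$$|\mathcal L(\chi)|\le C\eta\,\|\chi\|_{C^{2K-1}} .$$

*Proof.* We have $\mathcal L(Q_{j-1})=a_j$, and $Q_0,\ldots,Q_{2K-1}$ form a basis of the polynomials of degree at most $2K-1$. Every such polynomial $P$ therefore satisfies

$$
|\mathcal L(P)|\le C\eta\sup_{[0,1]}|P|.\tag{4}
$$

Both sides of the claimed inequality are continuous under weak convergence of the law of $z$. We may thus assume that $z$ has a $C^1$ density $f$, and that $f'(u)\prod_{i=1}^l(u-t_i)$ has constant sign for some $t_1<\dots<t_l$ with $l\le2K-1$. Since $f$ is integrable and piecewise monotone, it vanishes at infinity and $f'$ is integrable. Integration by parts gives

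$$\mathcal L(\chi)=-\int w\,\chi(\Lambda)\,f'.$$

Let $\Pi(p)=\prod_{i=1}^l(p-\Lambda(t_i))$. Because $\Lambda$ is increasing, $\Pi(\Lambda)f'$ has constant sign. By (4),

$$
\int w\,|\Pi(\Lambda)|\,|f'|=|\mathcal L(\Pi)|\le C\eta .\tag{5}
$$

Let $P$ be the polynomial of degree less than $l$ that interpolates $\chi$ at the points $\Lambda(t_i)$. Newton's formula and the interpolation remainder formula give, on $[0,1]$,

$$|P|\le\sum_{i<l}\frac{\|\chi^{(i)}\|_\infty}{i!},\qquad|\chi-P|\le\frac{\|\chi^{(l)}\|_\infty}{l!}\,|\Pi| .$$

Bound $\mathcal L(P)$ by (4) and $\mathcal L(\chi-P)$ by (5). □

**Lemma A.2 (Curvature and Signal).**

*(a) For $0\le j\le2K$ and $t\in\mathbb R$, we have $|\mathbb E\Lambda_{j+2}(z+t)|\le Ce^{C|t|}\eta$.*

*(b) If $\sigma/h\le\alpha/(20F)$, then $\eta\ge cF(\alpha/F)^{2K-1}$.*

*Proof.* (a) Put $p=\Lambda(u)$ and $D=1-p+pe^t$, so that $D\ge e^{-|t|}$. Then $\Lambda(u+t)=pe^t/D$ and $w(u+t)=w(u)e^t/D^2$. Hence

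$$\Lambda_{j+1}(u+t)=w(u)\chi(p),\qquad\chi(p)=e^tD^{-2}Q_j(pe^t/D).$$

We have $\|\chi\|_{C^{2K-1}}\le Ce^{C|t|}$, so Lemma A.1 gives the claim.

(b) Let $r=\alpha/(20F)$, which is less than one. Fix a smooth function $J$ with $\mathbf 1_{[-1,1]}\le J\le\mathbf 1_{[-2,2]}$, and define

$$\Psi(u)=\int_{-\infty}^u\big[r^{-1}J(v/r)-J(v)\big]\,dv .$$

The two terms in the integrand have equal integrals, so $\Psi$ is supported on $[-2,2]$. Also $\|\Psi^{(i)}\|_\infty\le Cr^{-i}$ for $0\le i\le2K-1$. Thus $\Psi=w\cdot\chi\circ\Lambda$ for a smooth $\chi$ with $\|\chi\|_{C^{2K-1}}\le Cr^{-(2K-1)}$.

By hypothesis, $\mathrm P(|z|\le r)\ge\alpha$. Moreover, $\mathrm P(|z|\le2)\le F/w(2)\le10F$. Therefore

$$\mathcal L(\chi)=\mathbb E\Psi'(z)\ge\alpha/r-10F=10F .$$

Lemma A.1 now yields $\eta\ge cFr^{2K-1}$. □

Part (a) bounds the nonlinear terms by the signal itself, however small that signal is. This is what permits non-Gaussian covariates.

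**Lemma A.3 (Uniform Empirical Error).** *Put $F_0=1$ and $F_j=F$ for $j\ge1$. With probability at least $1-e^{-V}$,*

$$
\Big|P_n\big[U(x)\Lambda_j(z+x'b)\big]-\mathbb E\big[U(\bar x)\Lambda_j(z+\bar x'b)\big]\Big|\le C\omega\sqrt{F_j}
$$

*simultaneously for all $0\le j\le2K+1$, $b\in\mathbb B_h$, $v\in\mathbb B$ and $U(x)\in\{1,x'v\}$.*

*Proof.* Call a vector *admissible* if it is a $4k$-sparse vector of norm at most one, possibly minus $\nu/h$. Splitting into $s$-sparse blocks shows that every admissible $b$ satisfies

$$\|\bar x'b\|_{\psi_2}\le C,\qquad\|\xi'b\|_{\psi_2}\le C\omega.$$

Fix $j$. Put $W=1$ if $j=0$, and $W=w(z)$ otherwise. Then $\mathbb EW^2\le F_j$ and

$$\Gamma(t):=|\Lambda_j(z+t)|+|\Lambda_{j+1}(z+t)|\le C\min\{1,We^{|t|}\}.$$

*Moments.* For admissible $b,v_1,v_2$ and every integer $p\ge2$, we claim that

$$
\mathbb E\big[\Gamma(x'b)^p(1+|x'v_1|)^p(1+|x'v_2|)^p\big]\le C^pp!\,F_j .\tag{6}
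$$

On the event that $|\xi'b|$, $|\xi'v_1|$ and $|\xi'v_2|$ are all at most one, the integrand is bounded by

$$C^pW^2e^{2|\bar x'b|}(1+|\bar x'v_1|)^p(1+|\bar x'v_2|)^p .$$

Since $W$ is independent of $\bar x$, Hölder's inequality and sub-Gaussian moment bounds show that its mean is at most $C^pp!F_j$. The complementary event has probability at most $C\omega^4$, by Markov's inequality. By Cauchy–Schwarz, it contributes at most $C^pp!\,\omega^2$. Since $\omega^2\le6F_j$, this proves (6).

Let $Y_{v,b}=U(x)\Lambda_j(z+x'b)$. Then $\mathbb E|Y_{v,b}|^p\le C^pp!F_j$. Integrate the derivative along the segment from $b$ to $\tilde b$, whose points are admissible. Applying (6) and Minkowski's inequality gives

$$
\mathbb E|Y_{v,b}-Y_{\tilde v,\tilde b}|^p\le C^pp!\,F_j\big(\|v-\tilde v\|+\|b-\tilde b\|\big)^p .
$$

*Chaining.* We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $\mathbb E|Y|^p\le p!D^pF_j$ for all integers $p\ge2$, then with probability at least $1-2e^{-t}$,

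$$|P_nY-\mathbb EY|\le CD\big(\sqrt{F_jt/n}+t/n\big).$$

For each $l\ge0$, the set $\mathbb B\times\mathbb B_h$ has a $2^{-l}$-net with log-cardinality at most $C(l+1)V$. Apply the inequality to the points of the zeroth net, and to the increment from each point of the $l$th net to its nearest point in the preceding net. Take $t=C'(l+1)V$ with $C'$ large. A union bound and continuity give, with probability at least $1-e^{-V}$ and for all $j$ and both forms of $U$,

$$
\sup_{v,b}|P_nY_{v,b}-\mathbb EY_{v,b}|\le C\sum_{l\ge0}2^{-l}(l+1)\big(\omega\sqrt{F_j}+\omega^2\big)\le C\omega\sqrt{F_j}.
$$

*Replacing $x$ by $\bar x$.* This changes $Y_{v,b}$ by at most

$$CWe^{|\bar x'b|+|\xi'b|}\big(|\xi'v|+(1+|\bar x'v|)\,|\xi'b|\big).$$

By Cauchy–Schwarz and Hölder's inequality, the mean of this quantity is at most $C\sqrt{F_j}\,\omega$. □

### A.3 Proof of Theorem 3.5

The constants denoted by $C$ in the one-step argument do not depend on $\zeta$. We choose $\zeta\le1$ small first, and then choose $C_1$ and $C_*$ large. Put

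$$R_*=C_*\big(\|\nu\|+\sigma\min\{M,1+\omega/\alpha\}\big).$$

If $R_t\ge R_*$, then $h_t\ge\max\{\sigma,\|\nu\|\}$ and $\|\nu\|\le\kappa R_t/16$. Lemma A.3 holds at all such bandwidths with probability at least $1-Te^{-V}\ge1-e^{-u_0}$. On this event we prove

$$
R_t\ge R_*\ \text{ and }\ \|\delta_t-\delta^\star\|\le R_t\quad\Longrightarrow\quad\|\delta_{t+1}-\delta^\star\|\le R_{t+1}.\tag{7}
$$

**Linearization.** Let $h=h_t$ and $b=(\delta^\star-\delta_t-\nu)/h$. Then $b\in\mathbb B_h$ and $\|b\|\le2\zeta$. Condition on $\bar x$, expand in $\bar x'b$, and bound the remainder by Lemma A.2(a). Since $\mathbb E\bar x=0$, for $v\in\mathbb B$ and $0\le j\le2K$ we get

$$
\big|\mathbb E\Lambda_{j+1}(z+\bar x'b)-a_j\big|\le C\zeta\eta,\qquad
\big|\mathbb E[(\bar x'v)\Lambda_j(z+\bar x'b)]-a_jv'\Sigma b\big|\le C\zeta^2\eta .
$$

Together with Lemma A.3, these imply

$$
|\widehat a_j-a_j|\le C\big(\zeta\eta+\omega\sqrt F\big),\qquad
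\sup_{v\in\mathbb B}\big|v'(\widehat G_j-\widehat a_j\Sigma b)\big|\le C\big(\zeta^2\eta+\omega\sqrt{F_j}\big).\tag{8}
$$

Since $\eta\le CF$ and $\omega^2\le6F/C_1$, we have $\widehat a_0\ge F/2$.

**The selected score.** We claim that the index chosen by the adapter satisfies

$$
\sup_{v\in\mathbb B}\big|v'(\widehat G_j/\widehat a_j-\Sigma b)\big|\le C\zeta^2 .\tag{9}
$$

If $j=0$, then $\widehat a_0\ge\max\{F/2,\omega/\zeta^2\}$, and (9) follows from (8).

Otherwise $F\le2\omega/\zeta^2$. Also $h\le R/\zeta$, so Assumption 3.4 gives

$$F\le\mathbb Ee^{-\zeta|\epsilon|/R}\le2M\alpha\sum_{i\ge0}e^{-\zeta i}\le4M\alpha/\zeta .$$

Consequently,

$$
F/\alpha\le4\zeta^{-2}\min\{M,\omega/\alpha\}\le4\zeta^{-2}M_K .\tag{10}
$$

The last step is immediate if $M_K=M$. If instead $M_K^{4K-1}=1/\alpha$, then (2) gives $\omega^2\le\alpha M_K^{-(4K-3)}=\alpha^2M_K^2$.

For large $C_*$, the first inequality in (10) ensures that $\sigma/h\le\alpha/(20F)$. Lemma A.2(b), (10) and (2) then yield

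$$
\frac{\omega^2F}{\eta^2}\le C\,\frac{\omega^2}\alpha\Big(\frac F\alpha\Big)^{4K-3}\le\frac{C\zeta^{-8K}}{C_1}\le\zeta^4 .
$$

By (8), every $|\widehat a_i-a_i|$ is now at most $C\zeta\eta\le\eta/2$. The selected index therefore has $|\widehat a_j|\ge\eta/2$. Since $F_j=F$, (9) follows from (8).

**Contraction.** Choose $\zeta$ so that the right side of (9) is at most $\kappa\zeta/16$. Let $\widetilde\delta=\delta_t+h\widehat G_j/\widehat a_j$. Then

$$
\widetilde\delta-\delta^\star=(I-\Sigma)(\delta_t-\delta^\star)-\Sigma\nu+h\big(\widehat G_j/\widehat a_j-\Sigma b\big).
$$

On any set of at most $2k$ coordinates, this vector has norm at most

$$(1-\kappa+\kappa/16+\kappa/16)R_t=(1-7\kappa/8)R_t.$$

If $k\ge d$, thresholding does nothing. Otherwise, let $\mathbb T$ be the $k$ retained coordinates and let $\mathbb S$ be the support of $\delta^\star$. We have

$$\delta^+-\delta^\star=(\widetilde\delta-\delta^\star)_{\mathbb T\cup\mathbb S}-\widetilde\delta_{\mathbb S\setminus\mathbb T}.$$

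Each entry of $\widetilde\delta$ on $\mathbb S\setminus\mathbb T$ is no larger in magnitude than any of the at least $k-s$ entries on $\mathbb T\setminus\mathbb S$, where $\delta^\star$ vanishes. Hence

$$\|\widetilde\delta_{\mathbb S\setminus\mathbb T}\|\le\sqrt{\frac s{k-s}}\,\|(\widetilde\delta-\delta^\star)_{\mathbb T\cup\mathbb S}\| .$$

In either case,

$$\|\delta^+-\delta^\star\|\le(1+\kappa/8)(1-7\kappa/8)R_t\le R_{t+1}.$$

The proposal is within $2R_t$ of $\delta_t$, so it is accepted. This proves (7).

**Conclusion.** Initially $\|\delta_0-\delta^\star\|\le R_0$. By (7), the bound $\|\delta_t-\delta^\star\|\le R_t$ holds up to $t=T$, or up to the first $t$ with $R_t<R_*$. In the second case, the acceptance rule limits all later movement to $\sum_{i\ge t}2R_i\le4R_*/\kappa$. Thus $\|\delta_T-\delta^\star\|\le R_T+5R_*/\kappa$. Finally, $\widehat\theta-\theta^\star=\delta_T-\delta^\star+\nu$. □

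**SQ implementation.** Suppose that $\xi=0$. In each coordinate of $\widehat G_j$, clip the factor $x_l$ at $C\sqrt{\log n}$, and query the rescaled positive and negative parts. Treat $\widehat a_j$ likewise. The queries have means $O(F_j)$ and $O(F)$, respectively, and $F\ge c/n$. The resulting errors are $O(\sqrt{F_j\log n/n})$ per coordinate of $\widehat G_j$ and $O(\sqrt{F/n})$ for $\widehat a_j$. So (8) holds with $V=s\log n$, and the rest of the proof is unchanged.

## B Proofs of Theorem 3.6 and Proposition 3.7

### B.1 The Hard Noise Law

Rescale so that $R=1$, and subtract $x'\widehat\theta_{\rm s}$ from $y$. The coordinates outside the known support are independent of everything else, so we average each query over them. The model becomes $y=x'v+\epsilon$, with $v$ uniform on the unit sphere of $\mathbb R^s$. Call its law $P_v$.

Decreasing $M$ only strengthens Assumption 3.4, so we may assume that $2K\le M\le\alpha^{-1/(4K-1)}$. Set

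$$\beta=M\alpha\le1,\qquad r=2K/M\le1,\qquad m=2K-2,\qquad\iota=\alpha M^{-(4K-3)}.$$

Consider the density

$$f_0(u)=\tfrac\beta4\exp\big(-(\beta|u|-1)_+\big).$$

It is constant on $[-1,1]$, gives mass $K\alpha$ to $[-r,r]$, and satisfies $|f_0'|\le\beta f_0$ almost everywhere.

For $K\ge2$, we use the $K$-point Gauss–Lobatto rule on $[-r,r]$. This rule has positive weights, includes both endpoints as nodes, and is exact for polynomials of degree at most $2K-3$. Obtain $\mu$ from $f_0$ by replacing the uniform mass on $[-r,r]$ with the $K$ atoms of the rule. For $K=1$, let $\mu$ be $(1-\alpha)f_0$ plus an atom of mass $\alpha$ at zero.

The law $\mu$ has the required properties:

- Spreading each atom over a short interval inside $[-r,r]$ gives a density that rises and falls $K$ times. Rounding its jumps and corners shows that $\mu$ has at most $K$ modes.
- One atom has mass at least $\alpha$.
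- Every interval of length two has mass at most $\beta/2+K\alpha\le M\alpha$.

The noise law is $\mu$, translated to put its heaviest atom at zero. This translation is a known shift of $y$, so we ignore it below.

In both cases, $\mu=\pi f_0+\gamma$ with $\pi\in[1/2,1]$. The signed measure $\gamma$ is supported on $[-r,r]$, has total variation at most $2K\alpha$, and annihilates all polynomials of degree less than $m$.

### B.2 Technical Lemmas

Let $\phi$ be the standard normal density, let $H_i$ be the orthonormal Hermite polynomials, and put $\phi_i=H_i\phi$. We use the identity $\phi_i'=-\sqrt{i+1}\,\phi_{i+1}$. We also use Cramér's inequality $|H_i(u)|\le1.09\,e^{u^2/4}$, which implies $|\phi_i(u)|\le e^{-u^2/4}$.

The density of $y$ is $f_y=\mu*\phi$. Let $P_0=\mathcal N(0,I_s)\otimes f_y$.

**Lemma B.1 (The Atoms Are Hidden).** *For every $i\ge1$,*

$$\lambda_i^2:=\int\frac{(\mu*\phi_i)^2}{f_y}\le C\,i^m\,\iota .$$

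*Proof.* Outside $[-1,1]$ we have $\mu\ge f_0/2$. The set $[y-2,y+2]\setminus[-1,1]$ has length at least two, and $f_0\ge e^{-2}f_0(y)$ on it. Therefore

$$f_y(y)\ge cf_0(y)\ge c\beta e^{-|y|}.$$

For the background density, integration by parts gives

$$
|f_0*\phi_i(y)|=i^{-1/2}|f_0'*\phi_{i-1}(y)|\le\beta\int f_0(y-u)e^{-u^2/4}\,du\le C\beta f_0(y).
$$

For $\gamma$, Taylor's theorem and the vanishing moments give

$$
|\gamma*\phi_i(y)|\le2K\alpha\,r^m\sup_{|u|\le1}|\phi_i^{(m)}(y-u)|\le C\alpha r^mi^{m/2}e^{-y^2/8}.
$$

It follows that

$$\lambda_i^2\le C\beta^2+Ci^m\alpha^2r^{2m}/\beta\le CM^2\alpha^2+Ci^m\iota .$$

Finally, $M^2\alpha^2\le\iota$ because $M^{4K-1}\alpha\le1$. □

**Lemma B.2 (Large Mixtures Are Close to the Null).** *Let $1\le\ell\le s/32$, and let $A$ be a subset of the sphere with measure at least $e^{-\ell}$. The mixture $P_A=\mathbb E[P_v\mid v\in A]$ satisfies*

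$$\chi^2(P_A\|P_0)\le C\iota\ell/s .$$

*Proof.* Replace $x$ by $\vartheta x+\sqrt{1-\vartheta^2}\,\tilde x$, where $\tilde x$ is an independent standard Gaussian vector and $0<\vartheta<1$. This leaves $P_0$ unchanged. By Mehler's formula, it turns $P_v$ into a law whose density relative to $P_0$ is

$$\sum_{i\ge0}\vartheta^iH_i(x'v)\,\frac{\mu*\phi_i(y)}{f_y(y)} .$$

The series converges in $L^2(P_0)$ by Lemma B.1.

Let $v,\tilde v$ be independent and uniform on the sphere, put $S=v'\tilde v$, and write $\mathbb E_A$ for expectation given that both lie in $A$. We have $\mathbb E_x[H_i(x'v)H_l(x'\tilde v)]=\mathbf 1\{i=l\}S^i$ and $\mathbb E_AS^i=\|\mathbb E_Av^{\otimes i}\|^2\ge0$. Let $\vartheta\uparrow1$. Lower semicontinuity of $\chi^2$ under weak convergence gives

$$
\chi^2(P_A\|P_0)\le\sum_{i\ge1}\lambda_i^2\,\mathbb E_AS^i\le C\iota\Big(\|\mathbb E_Av\|^2+\mathbb E_A\frac{S^2}{(1-|S|)^{m+1}}\Big).\tag{11}
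$$

For any fixed unit vector $e$, we have $\mathbb E\exp(s(e'v)^2/4)\le\sqrt2$. This follows by applying Jensen's inequality to the radius of a standard Gaussian vector. Conditioning on $A$ and using Jensen's inequality again gives

$$
\|\mathbb E_Av\|^2\le\sup_{\|e\|=1}\mathbb E_A(e'v)^2\le\frac{4(\ell+1)}s,\qquad\mathbb E_AS^2\le\frac{4(2\ell+1)}s .
$$

These bounds control the first term of (11), and the second term on the event $|S|\le1/2$.

The density of $S$ at $t$ is at most $\sqrt s\,(1-t^2)^{(s-3)/2}$. For $s\ge C$, the event $|S|>1/2$ therefore contributes at most

$$Ce^{2\ell}\sqrt s\,(3/4)^{(s-3)/2-m-1}\le Ce^{-s/16}\le C/s$$

to the second term. □

### B.3 Proof of Theorem 3.6

Take $\ell=\log(40q)$. The hypotheses ensure that $\ell\le s/32$ and $n\le c's/(\iota\ell)$, where $c'$ can be made as small as needed.

Fix a query $f$, and write $p_v=\mathbb E_{P_v}f$ and $p_0=\mathbb E_{P_0}f$. Define

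$$A_\pm=\Big\{v:\ \pm(p_v-p_0)>\tfrac12\sqrt{p_0(1-p_0)/n}\Big\}.$$

Suppose that one of these sets, call it $A$, has measure at least $e^{-\ell}$. Since $\mathrm{Var}_{P_0}f\le p_0(1-p_0)$, Cauchy–Schwarz and Lemma B.2 give

$$|\mathbb E_{P_A}f-p_0|\le\sqrt{p_0(1-p_0)\,C\iota\ell/s}\le\tfrac12\sqrt{p_0(1-p_0)/n}.$$

This contradicts the definition of $A$. Both sets therefore have measure less than $e^{-\ell}$.

Outside them, $D=|p_v-p_0|$ satisfies $D^2\le(p_v(1-p_v)+D)/(4n)$. This implies $D\le\max\{1/n,\sqrt{p_v(1-p_v)/n}\}$, so $p_0$ is a valid answer.

Let the oracle answer $p_0$ whenever that is valid, and $p_v$ otherwise. Fix the algorithm's randomness, and consider the run in which every answer is $p_0$. With probability at least $1-2qe^{-\ell}=0.95$ over $v$, the actual run coincides with it.

The output of that run does not depend on $v$. It can be within $1/2$ of $v$ only if its direction $e$ satisfies $e'v\ge\sqrt3/2$. This has probability at most $\sqrt2e^{-3s/16}\le0.05$. □

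### B.4 Proof of Proposition 3.7

The restriction of $g$ to $\mathbb R^{\mathbb S}$ is differentiable almost everywhere. Fix such a point $\delta^\star$, with gradient $g_0$. Let $I=\{i:\epsilon_i=0\}$ and

$$Z=\sum_{i\notin I}(\tau-\mathbf 1\{\epsilon_i<0\})\,x_{i,\mathbb S}-ng_0,\qquad e=Z/\|Z\| .$$

The derivative of $n$ times (1), at $\delta^\star$ in direction $e$, is at most $-\|Z\|+\sum_{i\in I}|x_i'e|$. Optimality of $\delta^\star$ therefore requires

$$
\|Z\|\le\sum_{i\in I}|x_i'e| .\tag{12}
$$

Given the noise, $Z$ is Gaussian with covariance $\varsigma^2I_s$, where $\varsigma^2=\sum_{i\notin I}(\tau-\mathbf 1\{\epsilon_i<0\})^2$. Each sample contributes at least $1/4$ to this sum with probability at least $1/4$. By Chernoff's bound, $\varsigma^2\ge n/32$ except with probability $e^{-n/32}$.

A noncentral chi-square variable stochastically dominates a central one, and $\mathrm P(\chi_s^2\le s/2)\le e^{-s/16}$. Hence $\|Z\|\ge\sqrt{ns}/8$ except with probability $e^{-n/32}+e^{-s/16}$.

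Given the noise, $e$ is independent of $(x_i)_{i\in I}$. The right side of (12) thus has mean at most $n\alpha$. By Markov's inequality, it reaches $\sqrt{ns}/8$ with probability at most $8\alpha\sqrt{n/s}$. □
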